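\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\menge}[2]{\big\{#1\mid #2\big\}}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\nnn}{{n\in\NN}}
\newcommand{\gr}{\operatorname{gra}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\To}{\rightrightarrows}
\newcommand{\ve}{\varepsilon}
\newcommand{\cG}{\mathcal G}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
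\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{\textsc{Demiclosedness Principles for firmly nonexpansive\\
operators beyond Hilbert space}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Bauschke proved demiclosedness principles in Hilbert space for two orthogonal
affine subspaces and for finitely many firmly nonexpansive operators. We extend
both to a class of Banach spaces containing every $L^p$ with $1<p<\infty$.
Neither Opial's condition nor weak continuity of the duality mapping is needed.
The main result is a version of the Br\'ezis--Crandall--Pazy lemma for
$m$-accretive operators. Unlike Browder's principle, these principles can fail
in uniformly convex and uniformly smooth spaces that are arbitrarily close to
Hilbert space. An application to Douglas--Rachford splitting is included.
\end{abstract}

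\section{Introduction}

Our standing assumption is that
\begin{equation}
\text{$X$ is a uniformly convex and uniformly smooth real Banach space.}
\end{equation}
We fix $p\in(1,\infty)$, set $\varphi=\frac1p\|\cdot\|^p$, and let
$j=\nabla\varphi\colon X\to X^*$ be the corresponding \emph{duality mapping}.
It is odd and positively homogeneous of degree $p-1$, with
$\scal{x}{jx}=\|x\|^p$ and $\|jx\|=\|x\|^{p-1}$. In a Lebesgue space, $p$ will be
the exponent of the space. The arrow $\weakly$ stands for weak convergence.

An operator $A\colon X\To X$ with graph $\gr A$ is \emph{accretive} if
\begin{equation}\label{e:acc}
(\forall (x,u)\in\gr A)(\forall (y,v)\in\gr A)\quad \scal{u-v}{j(x-y)}\geq0.
\end{equation}
It is \emph{$m$-accretive} if, in addition, $\Id+\lambda A$ is surjective for
one (equivalently, every) $\lambda>0$. The resolvents
$J_{\lambda A}=(\Id+\lambda A)^{-1}$ are then nonexpansive, and
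\begin{equation}\label{e:minty}
\gr A=\menge{(J_Az,z-J_Az)}{z\in X}
\end{equation}
is norm closed; see \cite{Barbu}. We write $R_A=2J_A-\Id$ and
$\zer A=A^{-1}(0)$. Following Bruck \cite{Bruck73}, we call $F\colon X\to X$
\emph{firmly nonexpansive} if
\begin{equation}
(\forall x,y\in X)(\forall t>0)\quad
\|Fx-Fy\|\leq\|(1-t)(Fx-Fy)+t(x-y)\|.
\end{equation}
These operators are exactly the resolvents of $m$-accretive operators
\cite{BruckReich}. In Hilbert space, firm nonexpansiveness has its usual meaning
and $m$-accretive means maximally monotone.

\begin{fact}[Browder]\label{f:Browder}
{\rm (See \cite{Browder}.)}
If $T\colon X\to X$ is nonexpansive, $z_n\weakly z$, and $z_n-Tz_n\to x$, then
$z-Tz=x$.
\end{fact}

Here one of the two sequences converges in norm. In Hilbert space, Bauschke
showed that both may converge weakly, provided that they oscillate in
orthogonal directions.

\begin{fact}[Bauschke]\label{f:Bauschke}
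{\rm (See \cite[Theorem~2.2]{Bauschke}.)}
Suppose that $X$ is a Hilbert space, that $A$ is maximally monotone, and that
$C,D$ are closed affine subspaces with $D-D=(C-C)^\perp$. If
$\gr A\ni(x_n,u_n)\weakly(x,u)$, $\dist(x_n,C)\to0$, and $\dist(u_n,D)\to0$,
then $(x,u)\in(C\times D)\cap\gr A$ and $\scal{x_n}{u_n}\to\scal xu$.
\end{fact}

From this he derived a principle for finitely many firmly nonexpansive
operators \cite[Theorem~3.1]{Bauschke}. Later versions allow for linear
compositions \cite{ACS} and for cocoercive or conically averaged operators
\cite{BCP}; parametric forms of Fact~\ref{f:Browder} appear in
\cite{ABDT,ADT}. All these results are set in Hilbert space. The lemma behind
Fact~\ref{f:Bauschke}, which goes back to Br\'ezis, Crandall and Pazy
\cite{BrCrPa,Brezis}, does hold for \emph{monotone} operators from a Banach
space to its dual; see \cite{Svaiter}. That setting, however, does not cover
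firmly nonexpansive self-mappings of $X$.

Since Fact~\ref{f:Browder} is a Banach space theorem, it is natural to ask
whether Fact~\ref{f:Bauschke} is one as well. For monotone operators, one passes
to the limit in a bilinear inequality and then invokes maximality. In
$L^p[0,1]$ with $p\neq2$, the mapping $j$ is not even weakly sequentially
continuous \cite{Opial}, and this argument breaks down.

\begin{example}\label{ex:L4}
Suppose that $X=L^4[0,1]$, so that $jx=x^3$. Let $(x_n)_\nnn$ be independent
random variables uniformly distributed on $[-1,1]$, and set
$u_n=9x_n-14x_n^3$. Then $(x_n,u_n)\weakly(0,0)$ and, for $n\neq k$,
\begin{equation}
\scal{u_n-u_k}{j(x_n-x_k)}=2\int u_n(x_n^3+x_n)=0,
\quad\text{but}\quad \scal{u_n}{jx_n}=-\tfrac15 .
\end{equation}
Thus the points $(x_n,u_n)$ satisfy \eqref{e:acc} with equality, and no
accretive graph contains them together with their weak limit.
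\end{example}

We show that this cannot happen for $m$-accretive operators. Our main result,
Theorem~\ref{t:main}, states that for such operators
\begin{equation}
\left.\begin{matrix}
\gr A\ni(x_n,u_n)\weakly(x,u)\\[1mm]
\varliminf_n\varlimsup_k\scal{u_n-u_k}{j(x_n-x_k)}\leq0
\end{matrix}\right\}
\;\;\Rightarrow\;\;(x,u)\in\gr A
\end{equation}
whenever the norm of $X$ has a certain local symmetry. Hilbert spaces, all
$L^p$ spaces with $1<p<\infty$, and all closed subspaces of $L^p$ with $p\geq2$
have this symmetry. To our knowledge, the result and its consequences are new
in $L^p[0,1]$ for every $p\neq2$.

Section~\ref{s:geo} introduces the symmetry condition and verifies it.
Section~\ref{s:one} contains the main result, the extension of
Fact~\ref{f:Bauschke}, and an example showing that the condition cannot be
dropped. Several operators are treated in Section~\ref{s:multi}, and the
Douglas--Rachford operator in Section~\ref{s:DR}.

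\section{Symmetrically Smooth Spaces}\label{s:geo}

\begin{fact}\label{f:moduli}
{\rm (See, e.g., \cite{Barbu,Xu}.)}
For every $R>0$ there are nondecreasing functions
$\omega,\gamma\colon[0,\infty)\to[0,\infty)$ vanishing at $0$ such that $\omega$
is bounded, $\omega(t)\to0$ as $t\downarrow0$, $\gamma(t)>0$ for $t>0$, and,
whenever $\|x\|\leq R$ and $\|y\|\leq R$,
\begin{equation}
\|jx-jy\|\leq\omega(\|x-y\|),\qquad
\varphi(y)\geq\varphi(x)+\scal{y-x}{jx}+\gamma(\|x-y\|).
\end{equation}
\end{fact}

Denote the first and second central differences of $j$ by
\begin{equation}
\Delta_1(a,y)=j(a+y)-j(a-y),\qquad
\Delta_2(a,y)=j(a+y)+j(a-y)-2ja.
\end{equation}

\begin{definition}\label{d:sym}
The space $X$ is \emph{symmetrically smooth} (with exponent $p$) if, for all
bounded sequences $(a_n)_\nnn$ and $(b_n)_\nnn$ in $X$ and every $\ve>0$, there
exists $\delta\in(0,1]$ such that
\begin{equation}\label{e:sym}
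\varliminf_{n}\ \sup_{\|y\|\leq\delta}
\Big(\scal{b_n}{\Delta_2(a_n,y)}-\ve\|\Delta_1(a_n,y)\|\Big)\leq0.
\end{equation}
\end{definition}

A similar comparison of second and first differences defines the symmetric
homeomorphisms of Gardiner and Sullivan \cite{GS}. In Hilbert space with $p=2$
we have $\Delta_2=0$, so \eqref{e:sym} is trivial.

\begin{proposition}\label{p:spaces}
Let $(\Omega,\mu)$ be a measure space and let $H$ be a real Hilbert space. Then
$X$ is symmetrically smooth in each of the following cases.
\begin{enumerate}
\item[\rm(i)] $X=L^p(\mu;H)$ and $1<p<\infty$.
\item[\rm(ii)] $X$ is a closed subspace of $L^p(\mu;H)$ and $2\leq p<\infty$.
\item[\rm(iii)] $p=2$, and $j$ is strongly monotone and Fr\'echet differentiable
on $X\smallsetminus\{0\}$, with $j'$ uniformly continuous on the unit sphere.
\end{enumerate}
\end{proposition}
\begin{proof}
(i)\&(ii): It is classical that these spaces are uniformly convex and uniformly
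smooth. The functional $jx$ is integration against $j_H\circ x$, where
$j_H(\alpha)=|\alpha|^{p-2}\alpha$. For $\alpha,\xi\in H$, set
$r=|\alpha|+|\xi|$ and
\begin{equation}
d_1=j_H(\alpha+\xi)-j_H(\alpha-\xi),\qquad
d_2=j_H(\alpha+\xi)+j_H(\alpha-\xi)-2j_H(\alpha).
\end{equation}
There are constants $c,c'>0$, depending only on $p$, such that for $\xi\neq0$
\begin{equation}\label{e:pt0}
\scal{\xi}{d_1}\geq c\,r^{p-2}|\xi|^2
\quad\text{and}\quad |d_2|\leq c'r^{p-3}|\xi|^2.
\end{equation}
The first estimate is the standard monotonicity inequality for $j_H$, since
$r\leq|\alpha+\xi|+|\alpha-\xi|\leq2r$. If $|\xi|\leq|\alpha|/2$, the second
follows from Taylor's formula, because $\|j_H''(\beta)\|$ is at most a constant
times $|\beta|^{p-3}$. Otherwise $r\leq3|\xi|$, and it follows from
$|d_2|\leq4r^{p-1}$. By \eqref{e:pt0}, there is $K=K(p)$ such that, for all
$\alpha$ and $\xi$,
\begin{equation}\label{e:pt}
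|\alpha||d_2|\leq K\scal\xi{d_1},\qquad |d_2|\leq K|d_1|,\qquad
\text{and, if $p\geq2$,}\quad|\xi|^p\leq K\scal\xi{d_1}.
\end{equation}

Let $(a_n)_\nnn$ and $(b_n)_\nnn$ be bounded in $X$, let $\kappa\in(0,1)$, and
set
\begin{equation}
\nu_n(t)=\int_{\{|a_n|\leq t|b_n|\}}|b_n|^p\,d\mu .
\end{equation}
After passing to a subsequence, $\lim_n\nu_n(1/l)$ exists for every integer
$l\geq1$. These limits are nonnegative and nonincreasing in $l$. Hence there is
$\tau=1/l_0$ such that $\lim_n(\nu_n(\tau)-\nu_n(1/l))<\kappa^p$ for all
$l\geq l_0$. Passing to a further subsequence, we obtain $t_n\in(0,\tau]$ with
\begin{equation}\label{e:gap}
t_n\to0\quad\text{and}\quad\nu_n(\tau)-\nu_n(t_n)<\kappa^p.
\end{equation}
Set $\delta=\kappa\tau$, and take $y\in X$ with $0<\|y\|\leq\delta$. Abbreviate
$a=a_n$, $b=b_n$, and $\Delta_1=\Delta_1(a,y)\in X^*$. Regard $d_1,d_2$ as
functions on $\Omega$ by substituting $(a,y)$ for $(\alpha,\xi)$. Partition
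$\Omega$ into
\begin{equation}
\Omega_1=\{|a|>\tau|b|\},\quad
\Omega_2=\{t_n|b|<|a|\leq\tau|b|\},\quad
\Omega_3=\{|a|\leq t_n|b|\}.
\end{equation}
We estimate the contributions of these sets to
$\scal{b}{\Delta_2(a,y)}=\int\scal b{d_2}\,d\mu$.

For every $\lambda>0$, the first inequality in \eqref{e:pt} gives
\begin{equation}\label{e:large}
\int_{\{|a|>\lambda|b|\}}|b||d_2|\,d\mu\leq\frac K\lambda\scal y{\Delta_1}
\leq\frac{K\|y\|}{\lambda}\|\Delta_1\|.
\end{equation}
Thus $\Omega_1$ contributes at most $K\kappa\|\Delta_1\|$.

By \eqref{e:gap}, $\|b1_{\Omega_2}\|_p\leq\kappa$. In case (i) we have
$\|\Delta_1\|=\|d_1\|_{p'}$, where $p'=p/(p-1)$, so \eqref{e:pt} and H\"older's
inequality show that $\Omega_2$ contributes at most $K\kappa\|\Delta_1\|$. In
case (ii), set $\lambda=\|y\|/\kappa$ and
$E=\Omega_2\cap\{|a|\leq\lambda|b|\}$. By \eqref{e:large},
$\Omega_2\smallsetminus E$ contributes at most $K\kappa\|\Delta_1\|$. Moreover,
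$\|a1_E\|_p\leq\|y\|$, and the last inequality in \eqref{e:pt} yields
$\|y\|^{p-1}\leq K\|\Delta_1\|$. Hence
\begin{equation}
\int_E|b||d_2|\,d\mu\leq4\int_E|b|(|a|+|y|)^{p-1}d\mu
\leq4\kappa(2\|y\|)^{p-1}\leq2^{p+1}K\kappa\|\Delta_1\|.
\end{equation}

Finally, set $a'=a1_{\Omega_3}$, so that $\|a'\|_p\leq t_n\|b_n\|\to0$. Since
$j_H$ is odd,
\begin{equation}\label{e:odd}
d_21_{\Omega_3}=j_H(y+a')-j_H(y-a')-2j_H(a').
\end{equation}
By Fact~\ref{f:moduli} in $L^p(\mu;H)$, this tends to $0$ in $L^{p'}(\mu;H)$,
uniformly in $y$. Altogether,
\begin{equation}
\scal{b_n}{\Delta_2(a_n,y)}\leq(2+2^{p+1})K\kappa\|\Delta_1(a_n,y)\|+o(1)
\end{equation}
along our subsequence, uniformly for $\|y\|\leq\delta$. Taking $\kappa$ small
gives \eqref{e:sym}.

(iii): Strong monotonicity gives $c>0$ with $\|\Delta_1(a,y)\|\geq c\|y\|$.
Along a subsequence, either $a_n\to0$ or $\inf_n\|a_n\|>0$. In the first case,
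$\Delta_2(a_n,y)\to0$ uniformly for $\|y\|\leq1$, as in \eqref{e:odd}. In the
second, $\|\Delta_2(a_n,y)\|=o(\|y\|)$ as $y\to0$, uniformly in $n$, because
$j'$ is homogeneous of degree $0$ and hence uniformly continuous outside every
ball about the origin.
\end{proof}

Case (ii) includes the Sobolev spaces $W^{k,p}$ with $p\geq2$, normed by
$\|x\|^p=\sum_{|\alpha|\leq k}\|\partial^\alpha x\|_p^p$.

\section{Demiclosedness Principles}\label{s:one}

From now on, except in Example~\ref{ex:renorm},
\begin{equation}
\text{$X$ is symmetrically smooth.}
\end{equation}
The key step says that if two points of an $m$-accretive graph nearly give
equality in \eqref{e:acc}, then their midpoint is close to the graph. To prove
it, we run the implicit Euler scheme from the midpoint with a small control
term. The symmetry condition lets this control keep the scheme almost at rest.

\begin{lemma}[midpoint lemma]\label{l:mid}
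Let $(A_n)_\nnn$ be $m$-accretive operators on $X$, and let $(a_n,b_n)_\nnn$ be
a bounded sequence such that $\pm(a_n,b_n)\in\gr A_n$ and
$\scal{b_n}{ja_n}\to0$. Then $J_{A_n}0\to0$.
\end{lemma}
\begin{proof}
Set $w_n=J_{A_n}0$ and let $\ve\in(0,1]$. Since the hypotheses pass to
subsequences, it suffices to show that $\varliminf\|w_n\|\leq\ve$. Let $L\geq1$
bound all $\|a_n\|$ and $\|b_n\|$. As $a_n=J_{\lambda A_n}(a_n+\lambda b_n)$,
nonexpansiveness gives
\begin{equation}\label{e:apriori}
\|J_{\lambda A_n}z\|\leq5L\quad\text{whenever $0<\lambda\leq1$ and $\|z\|\leq2$.}
\end{equation}
In particular, $\|w_n\|\leq5L$. Take $\omega$ and $\gamma$ from
Fact~\ref{f:moduli} with $R=10L$. By \eqref{e:sym} and $\scal{b_n}{ja_n}\to0$,
after passing to a subsequence and relabeling, there are $\delta\in(0,1]$ and
$0\leq\eta_n\to0$ such that
\begin{equation}\label{e:small}
\|y\|\leq\delta\;\;\Rightarrow\;\;
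\scal{b_n}{j(a_n+y)+j(a_n-y)}\leq\ve\|\Delta_1(a_n,y)\|+\eta_n.
\end{equation}
Set
\begin{equation}
M=2(L+1)R^{p-1}\quad\text{and}\quad
\sigma_n=\eta_n+\sup_{t\geq0}\big(4\omega(t)-n\gamma(t)\big).
\end{equation}
The properties of $\omega$ and $\gamma$ imply $0\leq\sigma_n\to0$. Fix $n\geq1$
so large that $\sigma_n+M/n<\gamma(\delta)$, and write $A,a,b,w$ for
$A_n,a_n,b_n,w_n$.

For $(y,v)\in\gr A$, adding $\scal{v-b}{j(y-a)}\geq0$ and
$\scal{v+b}{j(y+a)}\geq0$ gives
\begin{equation}\label{e:two}
-\scal v{\Delta_1(a,y)}\leq\scal b{j(a+y)+j(a-y)}.
\end{equation}
Set $\Phi(y)=\varphi(a+y)+\varphi(a-y)-2\varphi(a)$. For $y,y'$ of norm at most
$5L$, Fact~\ref{f:moduli} gives
\begin{equation}\label{e:Phi}
\Phi(y)\geq\gamma(\|y\|),\qquad
\Phi(y')-\Phi(y)+\gamma(\|y'-y\|)\leq\scal{y'-y}{\Delta_1(a,y')}.
\end{equation}
Let $y_0=0$. Given $y_k$, set $D_k=\Delta_1(a,y_k)$, choose by reflexivity
$e_k\in X$ with $\|e_k\|\leq\ve$ and $\scal{e_k}{D_k}=\ve\|D_k\|$, and define
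\begin{equation}
y_{k+1}=J_{A/n}(y_k-e_k/n),\qquad v_{k+1}=n(y_k-y_{k+1})-e_k\in Ay_{k+1}.
\end{equation}
We claim that
\begin{equation}\label{e:claim}
(\forall k\in\{0,\ldots,n\})\quad
\|y_k\|\leq\delta\quad\text{and}\quad\Phi(y_k)\leq k\sigma_n/n.
\end{equation}
This is clear for $k=0$. Suppose that it holds for some $k<n$, and set
$t=\|y_{k+1}-y_k\|$. By \eqref{e:apriori}, $\|y_{k+1}\|\leq5L$. Hence
\eqref{e:Phi} and \eqref{e:two} yield
\begin{subequations}
\begin{align}
n\big(\Phi(y_{k+1})-\Phi(y_k)+\gamma(t)\big)
&\leq-\scal{v_{k+1}+e_k}{D_{k+1}}\\
&\leq\scal b{j(a+y_{k+1})+j(a-y_{k+1})}-\scal{e_k}{D_{k+1}}.\label{e:rhs}
\end{align}
\end{subequations}
The right-hand side of \eqref{e:rhs} is at most $M$. Therefore
$\gamma(\|y_{k+1}\|)\leq\Phi(y_{k+1})\leq\sigma_n+M/n<\gamma(\delta)$, and so
$\|y_{k+1}\|<\delta$. Now \eqref{e:small} applies, and it bounds the same
right-hand side by
\begin{equation}
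\eta_n+\ve\|D_{k+1}\|-\scal{e_k}{D_{k+1}}
\leq\eta_n+2\ve\|D_{k+1}-D_k\|\leq\eta_n+4\omega(t).
\end{equation}
Thus $\Phi(y_{k+1})\leq\Phi(y_k)+\sigma_n/n$, which proves \eqref{e:claim}.
Consequently, $r_n=\max_{0\leq k\leq n}\|y_k\|$ satisfies
$\gamma(r_n)\leq\sigma_n$, and so $r_n\to0$ as $n\to\infty$.

It remains to compare the scheme with $(w,-w)\in\gr A$. For $0\leq k<n$, the
convexity of $\varphi$ and the accretivity of $A$ give
\begin{subequations}
\begin{align}
n\big(\varphi(y_{k+1}-w)-\varphi(y_k-w)\big)
&\leq\scal{-v_{k+1}-e_k}{j(y_{k+1}-w)}\\
&\leq\scal{w-e_k}{j(y_{k+1}-w)}\\
&\leq-\|w\|^p+\ve\|w\|^{p-1}+6L\omega(r_n).
\end{align}
\end{subequations}
The average of the left-hand sides is
$\varphi(y_n-w)-\varphi(-w)\geq-R^{p-1}r_n$. Hence
\begin{equation}
\|w_n\|^{p-1}\big(\|w_n\|-\ve\big)\leq R^{p-1}r_n+6L\omega(r_n)\to0,
\end{equation}
and $\varliminf\|w_n\|\leq\ve$ follows.
\end{proof}

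We norm $X\times X$ by $\|(x,u)\|=\|x\|+\|u\|$ and set
\begin{equation}
q(x,u)=\scal u{jx}.
\end{equation}
The function $q$ is uniformly continuous on bounded sets, and
$q(tg)=|t|^pq(g)$ for $t\in\RR$ and $g\in X\times X$. For bounded sequences
$\bg=(g_n)_\nnn$ and $\bh=(h_n)_\nnn$ in $X\times X$, write $\bg\sim\bh$ if
$q(g_n-h_n)\to0$. The passage from segments to barycenters in the next lemma
adapts an argument of Bruck \cite{Bruck81} for nonexpansive mappings.

\begin{lemma}\label{l:simplex}
Let $A$ be $m$-accretive, and let $\cG$ be the set of bounded sequences $\bg$ in
$X\times X$ with $\dist(g_n,\gr A)\to0$.
\begin{enumerate}
\item[\rm(i)] If $\bg,\bh\in\cG$ and $\bg\sim\bh$, then $\cG$ contains the
segment $[\bg,\bh]$.
\item[\rm(ii)] If $\bg^1,\ldots,\bg^N\in\cG$ and $\bg^i\sim\bg^l$ for all $i$
and $l$, then $\frac1N(\bg^1+\cdots+\bg^N)\in\cG$.
\end{enumerate}
\end{lemma}
\begin{proof}
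(i): Adding sequences that tend to $0$ in norm affects neither membership in
$\cG$ nor the relation $\sim$. So we may assume that $g_n,h_n\in\gr A$. Define
$m$-accretive operators $A_n$ by $\gr A_n=\gr A-\frac12(g_n+h_n)$, and set
$(a_n,b_n)=\frac12(g_n-h_n)$. By Lemma~\ref{l:mid}, the points
$(J_{A_n}0,-J_{A_n}0)\in\gr A_n$ tend to $0$. Hence $\frac12(\bg+\bh)\in\cG$.
By homogeneity of $q$, any two points of $[\bg,\bh]$ are related by $\sim$.
Repeated bisection therefore puts all dyadic points of the segment in $\cG$.
Since $\cG$ is closed in the supremum norm, (i) follows.

(ii): For $0\leq k\leq N$ and $1\leq i\leq N$, set
\begin{equation}
\bh^{k,i}=\tfrac1N\big(\bg^1+\cdots+\bg^k+(N-k)\bg^i\big).
\end{equation}
Then $\bh^{0,i}=\bg^i\in\cG$. Also $\bh^{k,i}\sim\bh^{k,l}$, because their
difference is a multiple of $\bg^i-\bg^l$. For $k<N$,
\begin{equation}
\bh^{k+1,i}=\tfrac1{N-k}\bh^{k,k+1}+\big(1-\tfrac1{N-k}\big)\bh^{k,i}.
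\end{equation}
By (i) and induction on $k$, every $\bh^{k,i}$ lies in $\cG$. Take $k=N$.
\end{proof}

\begin{theorem}[Demiclosedness Principle for Accretive Operators]\label{t:main}
Let $A\colon X\To X$ be $m$-accretive, and let $(x_n,u_n)_\nnn$ be a sequence in
$\gr A$ such that
\begin{equation}\label{e:main}
(x_n,u_n)\weakly(x,u)\quad\text{and}\quad
\varliminf_n\varlimsup_k\scal{u_n-u_k}{j(x_n-x_k)}\leq0.
\end{equation}
Then $(x,u)\in\gr A$.
\end{theorem}
\begin{proof}
Translating the graph, we may assume that $g_n=(x_n,u_n)\weakly0$. Choose
$n_0<n_1<\cdots$ recursively so that $\varlimsup_kq(g_{n_i}-g_k)<2^{-i}$ and
$q(g_{n_l}-g_{n_i})<2^{-l}$ for all $l<i$. After relabeling,
\begin{equation}\label{e:pair}
0\leq q(g_n-g_k)\leq2^{-n}\quad\text{whenever $k\geq n$.}
\end{equation}
Let $R>0$ bound all $\|g_n\|$, take $\omega$ from Fact~\ref{f:moduli}, and set
$\psi(y,v)=\varphi(y)+\varphi(v)$. Then $\omega$ is a modulus of continuity for
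$\nabla\psi$ on the ball of radius $R$ in $X\times X$.

Fix $N\geq1$. For each $n$ we make a selection of Banach--Saks type. Since
$g_k\weakly0$, we can choose successively $n\leq k(n,1)<\cdots<k(n,N)$ such that
the sums $s_{n,i}=\frac1N\sum_{l=1}^ig_{k(n,l)}$, with $s_{n,0}=0$, satisfy
$\scal{g_{k(n,i)}}{\nabla\psi(s_{n,i-1})}\leq1/N$. By convexity,
\begin{equation}
N\big(\psi(s_{n,i})-\psi(s_{n,i-1})\big)
\leq\scal{g_{k(n,i)}}{\nabla\psi(s_{n,i})}
\leq\tfrac1N+R\,\omega(R/N)=:\theta_N.
\end{equation}
Summation gives $\psi(s_{n,N})\leq\theta_N$, and so
$\|s_{n,N}\|\leq2(p\theta_N)^{1/p}$. By \eqref{e:pair},
Lemma~\ref{l:simplex}(ii) applies to the sequences $\bg^i=(g_{k(n,i)})_\nnn$.
It shows that $\dist(s_{n,N},\gr A)\to0$ as $n\to\infty$. Therefore
\begin{equation}
\dist(0,\gr A)\leq2(p\theta_N)^{1/p}.
\end{equation}
Since $\theta_N\to0$ and $\gr A$ is closed, $0\in\gr A$.
\end{proof}

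\begin{remark}
In Hilbert space, the classical hypothesis
$\varlimsup\scal{x_n}{u_n}\leq\scal xu$ of \cite[Proposition~2.5]{Brezis}
implies the inequality in \eqref{e:main}, as one sees by expanding the inner
product. By Example~\ref{ex:L4} and Zorn's lemma, Theorem~\ref{t:main} is false
for operators that are merely maximal among accretive operators.
\end{remark}

For closed affine subspaces $C$ and $D$ of $X$, we write $C\perp D$ if they are
orthogonal in the sense of Birkhoff and James, that is,
\begin{equation}
(\forall c\in C-C)(\forall d\in D-D)\quad\|c\|\leq\|c+d\|.
\end{equation}
Differentiating the convex function $t\mapsto\varphi(c+td)$ at $0$ shows that
this holds if and only if $q$ vanishes on $(C-C)\times(D-D)$. For instance, $C$
and $D$ may be translates of the range and the kernel of a linear projection of
norm one, such as a conditional expectation in $L^p$.

\begin{theorem}\label{t:CD}
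Let $A\colon X\To X$ be $m$-accretive, and let $C,D$ be closed affine subspaces
with $C\perp D$. Suppose that
\begin{equation}
\gr A\ni(x_n,u_n)\weakly(x,u),\qquad\dist(x_n,C)\to0,\qquad\dist(u_n,D)\to0.
\end{equation}
Then $(x,u)\in(C\times D)\cap\gr A$ and $\scal{u_n-u}{j(x_n-x)}\to0$.
\end{theorem}
\begin{proof}
Set $g_n=(x_n,u_n)$ and $g=(x,u)$, and choose $h_n\in C\times D$ with
$g_n-h_n\to0$. Then $h_n\weakly g$, so $g\in C\times D$. Hence
$q(h_n-h_k)=q(h_n-g)=0$. By uniform continuity, $q(g_n-g)\to0$, and
$q(g_n-g_k)\to0$ as $n,k\to\infty$. Now apply Theorem~\ref{t:main}.
\end{proof}

In Hilbert space, the last conclusion is equivalent to
$\scal{x_n}{u_n}\to\scal xu$. Thus Theorem~\ref{t:CD} contains
Fact~\ref{f:Bauschke}.

\begin{corollary}[firm nonexpansiveness principle]
Let $F\colon X\to X$ be firmly nonexpansive, and let $C,D$ be closed affine
subspaces with $C\perp D$. If $z_n\weakly z$, $Fz_n\weakly x$,
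$\dist(Fz_n,C)\to0$, and $\dist(z_n-Fz_n,D)\to0$, then $Fz=x\in C$ and
$z-x\in D$.
\end{corollary}
\begin{proof}
Write $F=J_A$ with $A$ $m$-accretive. By \eqref{e:minty}, Theorem~\ref{t:CD}
applies to $(Fz_n,z_n-Fz_n)_\nnn$.
\end{proof}

Uniform convexity and uniform smoothness alone do not suffice for these
results. The next example is built from a planar unit circle whose curvature
has an arbitrarily small jump.

\begin{example}\label{ex:renorm}
On $\RR^2$, set $h(s,t)=(\max\{st,0\})^2/(s^2+t^2)$ and $h(0,0)=0$. This function
is even, homogeneous of degree $2$, and has a Lipschitz gradient. Hence, for all
small $\ve\in(0,\frac12)$, the gradient of $f=\frac12|\cdot|^2+\ve h$ is
Lipschitz and strongly monotone. Let $X$ be $L^2([0,1];\RR^2)$ with the norm
given by $\frac12\|x\|^2=\int_0^1f\circ x$, and take $p=2$. Then
\begin{equation}
\|x\|_{L^2}\leq\|x\|\leq(1+\ve)\|x\|_{L^2},
\end{equation}
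and $j\colon x\mapsto\nabla f\circ x$ is Lipschitz and strongly monotone. In
particular, $X$ is uniformly convex and uniformly smooth. For
$\sigma^2+\tau^2=1$,
\begin{equation}\label{e:grad}
\nabla f(\sigma,\tau)=
\begin{cases}
(\sigma,\tau),&\text{if }\sigma\tau\leq0;\\
\big(\sigma(1+2\ve\tau^4),\,\tau(1+2\ve\sigma^4)\big),&\text{if }\sigma\tau>0.
\end{cases}
\end{equation}
Set $g(s)=\max\{s,s/(1+2\ve)\}$ and $G(s,t)=(-t,g(s)+t)$. If two points differ
by $r(\sigma,\tau)$ with $r>0$, then their images under $G$ differ by
$r(-\tau,\beta\sigma+\tau)$ for some $\beta\in[1/(1+2\ve),1]$. Let $Q$ be the
inner product of $(-\tau,\beta\sigma+\tau)$ and $\nabla f(\sigma,\tau)$. If
$\sigma\tau\leq0$, then $Q=(\beta-1)\sigma\tau+\tau^2\geq0$. If $\sigma\tau>0$,
then
\begin{subequations}
\begin{align}
Q&\geq\sigma\tau\big(\beta(1+2\ve\sigma^4)-1-2\ve\tau^4\big)+\tau^2\\
&\geq-2\ve\sigma\tau(1-\sigma^4+\tau^4)+\tau^2=\tau^2(1-4\ve\sigma\tau)\geq0.
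\end{align}
\end{subequations}
Thus $A\colon x\mapsto G\circ x$ is accretive on $X$. Being Lipschitz, it is
$m$-accretive.

Set $C=L^2[0,1]\times\{0\}$ and $D=\{0\}\times L^2[0,1]$. By \eqref{e:grad},
$C\perp D$ and $D\perp C$. With the Rademacher functions $(r_n)_\nnn$, we have
\begin{equation}
C\ni x_n=(r_n,0)\weakly0,\qquad
D\ni Ax_n=(0,g\circ r_n)\weakly u=\big(0,\tfrac{\ve}{1+2\ve}\big).
\end{equation}
But $A0=0\neq u$. Hence the conclusions of Theorems~\ref{t:main} and~\ref{t:CD}
fail in $X$. In particular, the differentiability assumption in
Proposition~\ref{p:spaces}(iii) cannot be replaced by Lipschitz continuity of
$j$.
\end{example}

\begin{remark}
We do not know whether symmetric smoothness is necessary for
Theorem~\ref{t:main}, nor whether that theorem holds in every closed subspace of
$L^p$ when $1<p<2$.
\end{remark}

\section{Multi-Operator Demiclosedness Principles}\label{s:multi}

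Let $m\geq2$ be an integer and put
\begin{equation}
I=\{1,\ldots,m\}.
\end{equation}
For $\rho_i=\tau_i=1$, the next result extends \cite[Theorem~3.1]{Bauschke}.
The weights and condition \eqref{e:bal} are due to Bartz, Campoy and Phan
\cite[Theorem~3.2]{BCP}, who proved the Hilbert space case.

\begin{theorem}[Multi-Operator Demiclosedness Principle]\label{t:multi}
For each $i\in I$, let $\rho_i>0$, $\tau_i>0$, and $F_i\colon X\to X$ be such
that $\tau_iF_i$ is firmly nonexpansive, and assume that
\begin{equation}\label{e:bal}
\sum_{i\in I}\rho_i(\tau_i-1)\geq0.
\end{equation}
Let $(z_{i,n})_\nnn$ be sequences in $X$ such that, for all $i$ and $l$ in $I$,
\begin{gather}
z_{i,n}\weakly z_i,\\
\sum_{i\in I}\rho_i(z_{i,n}-F_iz_{i,n})\ \text{converges in norm},\label{e:m2}\\
F_iz_{i,n}-F_lz_{l,n}\to0.\label{e:m3}
\end{gather}
Then $F_1z_1=\cdots=F_mz_m$, and $F_iz_{i,n}\weakly F_iz_i$ for every $i\in I$.
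\end{theorem}
\begin{proof}
The sequences $x_{i,n}=F_iz_{i,n}$ are bounded. Let $x$ be a weak sequential
cluster point of $(x_{1,n})_\nnn$. It suffices to show that $x=F_iz_i$ for every
$i$. Passing to a subsequence and using \eqref{e:m3}, we may assume that
$x_{i,n}\weakly x$ for every $i$. Write $\tau_iF_i=J_{A_i}$ with $A_i$
$m$-accretive. Then
\begin{equation}
\gr A_i\ni g_{i,n}=(\tau_ix_{i,n},z_{i,n}-\tau_ix_{i,n})
\weakly(\tau_ix,z_i-\tau_ix).
\end{equation}
Denote the sum in \eqref{e:m2} by $s_n$. By \eqref{e:m3} and
Fact~\ref{f:moduli}, as $n,k\to\infty$,
\begin{subequations}
\begin{align}
&\sum_{i\in I}\rho_i\tau_i^{1-p}q(g_{i,n}-g_{i,k})\notag\\
&\quad=\sum_{i\in I}\rho_i
\scal{z_{i,n}-z_{i,k}-\tau_i(x_{i,n}-x_{i,k})}{j(x_{i,n}-x_{i,k})}\\
&\quad=\scal{s_n-s_k}{j(x_{1,n}-x_{1,k})}
-\sum_{i\in I}\rho_i(\tau_i-1)\|x_{1,n}-x_{1,k}\|^p+o(1).
\end{align}
\end{subequations}
By \eqref{e:m2} and \eqref{e:bal}, the upper limit of this expression is at most
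$0$. Each $q(g_{i,n}-g_{i,k})$ is nonnegative and therefore tends to $0$.
Theorem~\ref{t:main} gives $(\tau_ix,z_i-\tau_ix)\in\gr A_i$, that is,
$\tau_ix=J_{A_i}z_i=\tau_iF_iz_i$.
\end{proof}

The midpoint lemma also has a consequence for solution sets, with no constraint
qualification. For Hilbert space, see Eckstein and Svaiter \cite{ES}.

\begin{corollary}[convexity of solution sets]
Let $(A_i)_{i\in I}$ be $m$-accretive operators on $X$. Then
\begin{equation}
S=\menge{(x,u_1,\ldots,u_m)}{(\forall i\in I)\ u_i\in A_ix,\ \
u_1+\cdots+u_m=0}
\end{equation}
is closed and convex. In particular, $\zer(A_1+\cdots+A_m)$ is convex.
\end{corollary}
\begin{proof}
The graphs are closed, hence so is $S$. If $(x,u_1,\ldots,u_m)$ and
$(y,v_1,\ldots,v_m)$ lie in $S$, then the nonnegative numbers
$\scal{u_i-v_i}{j(x-y)}$ add up to $0$, so they all vanish. By
Lemma~\ref{l:simplex}(i) for constant sequences, $\gr A_i$ contains the segment
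from $(x,u_i)$ to $(y,v_i)$.
\end{proof}

Bauschke also gave a version for nonexpansive operators $T_i$
\cite[Theorem~3.2]{Bauschke}. It concludes that $T_iz_i=y_i$ from
$z_{i,n}\weakly z_i$, $T_iz_{i,n}\weakly y_i$, and
\begin{equation}\label{e:ne}
\sum_{i\in I}(z_{i,n}-T_iz_{i,n})\ \text{converges in norm},\quad
z_{i,n}+T_iz_{i,n}-z_{l,n}-T_lz_{l,n}\to0.
\end{equation}
For $m=2$ this remains true in $X$. Indeed, \eqref{e:ne} makes
$z_{1,n}-T_2z_{2,n}$ and $z_{2,n}-T_1z_{1,n}$ converge in norm, so
Fact~\ref{f:Browder} applies to $(z_1,z_2)\mapsto(T_2z_2,T_1z_1)$ on
$X\oplus_2X$. For $m=3$ it fails in $L^p[0,1]$ for every $p\neq2$, in contrast
to Theorem~\ref{t:multi}.

\begin{example}
Let $p\neq2$, let $E$ be $\RR^3$ with the $\ell^p$ norm and unit vectors
$e_1,e_2,e_3$, and let $X=L^p([0,1];E)$, which is linearly isometric to
$L^p[0,1]$. Set $e=(1,1,1)$ and $v_i=t(3e_i-e)$. Then $v_1+v_2+v_3=0$ and
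\begin{equation}
\|e+v_i\|^p-\|e-v_i\|^p=2p(p-1)(p-2)t^3+O(t^5).
\end{equation}
Choose a small $t$ such that $\eta=\|e+v_i\|/\|e-v_i\|-1>0$. Let $f_i\in E^*$
have norm $1/\|e+v_i\|$ and satisfy $f_i(e+v_i)=1$. The function
$\theta(s)=s+\eta(1-|s|)$ is $(1+\eta)$-Lipschitz, so
\begin{equation}
T_iz=(\theta\circ f_i\circ z)\,(e-v_i)
\end{equation}
defines a nonexpansive operator on $X$. With the Rademacher functions, set
$z_{i,n}=r_n(e+v_i)$. Then $T_iz_{i,n}=r_n(e-v_i)$. All these sequences converge
weakly to $0$, and both expressions in \eqref{e:ne} vanish identically. However,
$T_i0=\eta(e-v_i)\neq0$.
\end{example}

\section{Application to Douglas--Rachford splitting}\label{s:DR}

Let $A$ and $B$ be $m$-accretive operators on $X$, and let
\begin{equation}
T=\tfrac12(\Id+R_BR_A)=\Id-J_A+J_BR_A
\end{equation}
be their Douglas--Rachford operator. The next result does not assume that $T$
is nonexpansive, so even its first assertion is not covered by
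Fact~\ref{f:Browder}.

\begin{theorem}\label{t:DR}
Suppose that $z_n\weakly z$ and $z_n-Tz_n\to0$. Then $z\in\Fix T$ and
\begin{equation}
J_Az_n\weakly J_Az\in\zer(A+B).
\end{equation}
\end{theorem}
\begin{proof}
The sequence $y_n=R_Az_n$ is bounded, and
\begin{equation}
(z_n-J_Az_n)+(y_n-J_By_n)=J_Az_n-J_By_n=z_n-Tz_n\to0.
\end{equation}
Suppose that $y_{k_n}\weakly y$. Theorem~\ref{t:multi}, with
$(F_1,F_2)=(J_A,J_B)$ and $\rho_i=\tau_i=1$, gives
$J_Az_{k_n}\weakly J_Az=J_By$. Hence $y=R_Az$ and $z-Tz=J_Az-J_By=0$. As the
cluster point $y$ was arbitrary, $y_n\weakly R_Az$, and so
$J_Az_n\weakly x=J_Az$. Finally, $z-x\in Ax$ and $x-z=y-x\in Bx$.
\end{proof}

\begin{fact}[Ishikawa, Reich]\label{f:Reich}
{\rm (See \cite{Ishikawa,Reich}.)}
Let $U\colon X\to X$ be nonexpansive with $\Fix U\neq\varnothing$, let
$z_0\in X$, and set $z_{n+1}=\frac12(z_n+Uz_n)$. Then $z_n-Uz_n\to0$, and
$(z_n)_\nnn$ converges weakly to a fixed point of $U$.
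\end{fact}

\begin{corollary}[convergence of the shadows]\label{c:DR}
Suppose that $\zer(A+B)\neq\varnothing$ and that $R_BR_A$ is nonexpansive. Then,
for every $z_0\in X$, there is $z\in\Fix T$ such that $T^nz_0\weakly z$ and
$J_AT^nz_0\weakly J_Az\in\zer(A+B)$.
\end{corollary}
\begin{proof}
If $u\in Ax$ and $-u\in Bx$, then $x+u\in\Fix R_BR_A$. Combine
Fact~\ref{f:Reich} with Theorem~\ref{t:DR}.
\end{proof}

\begin{remark}
In Hilbert space, $R_BR_A$ is always nonexpansive, and Corollary~\ref{c:DR}
reduces to the results of Lions and Mercier \cite{LM} and Svaiter
\cite{Svaiter}. In other spaces this is an additional hypothesis. It is used
only to obtain the weak convergence and asymptotic regularity of
$(T^nz_0)_\nnn$. The reduction of Theorem~\ref{t:DR} to a two-operator principle
follows \cite[Section~4]{Bauschke}.
\end{remark}

\end{document}
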